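# Generalizing trial results with arbitrary calibration functions: the leverage tail determines the minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration weighting generalizes a randomized trial of size $n$ to a target population by balancing $K$ covariate functions against an observational sample. Lee et al. (2023) showed that the augmented calibration estimator is doubly robust for fixed $K$ and efficient for power series with $K=o(n^{1/4})$. We construct calibration weights for arbitrary square-integrable functions. Under strict overlap, the error is bounded by three terms: $n^{-1/2}$, the product of the approximation errors of the two working models, and a tail integral of the leverage. When the last two are negligible, Wald intervals are valid, and the efficiency bound is attained if the working models are consistent. If the leverage divided by $K$ has a bounded moment of order $\beta\ge1$, the minimax rate is $n^{-1/2}+(K/n)^\beta$ up to a factor $n^{o(1)}$. The critical dimension for doubly robust root-$n$ inference is therefore $n^{1-1/(2\beta)}$.

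## 1 Introduction

Participants in a randomized controlled trial (RCT) often differ from the patients who will later receive the treatment. An observational study (OS) that represents those patients can be used to correct for the difference. One approach models the probability of trial participation, called the sampling score (Cole and Stuart, 2010; Dahabreh et al., 2019). Another weights the RCT so that chosen covariate functions match their OS averages (Hainmueller, 2012; Zhao and Percival, 2017).

Lee et al. (2023) developed the second approach into the augmented calibration weighting (ACW) estimator. It is consistent if the sampling score is loglinear or the conditional average treatment effect (CATE) is linear in the calibration functions. It is efficient if both nuisance functions are estimated consistently and the product of their estimation errors is $o_p(n^{-1/2})$.

Either model is more credible with many calibration functions. However, the functions that analysts add, such as high powers, interactions and indicators of rare subgroups, give a few patients very high leverage. The bias corrections of Su et al. (2023) and Lin et al. (2024) allow a nonlinear weighting model of dimension about $n^{2/3}$, but their light-tail assumptions exclude such functions.

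We determine, on the polynomial scale, how many functions can be calibrated in this situation. The proposed estimator improves the guarantees for ACW in three ways: 1) its error bound needs no tail, envelope, eigenvalue or sparsity condition on the calibration functions; 2) approximation errors replace estimation errors in the product condition, so inference remains valid when either model is wrong; and 3) it attains the minimax exponent under every moment condition on the leverage, including when the root-$n$ rate is out of reach.

## 2 Basic Setup

### 2.1 Notation: estimand, samples and calibration functions

The RCT provides $n$ independent copies of $(X,A,Y)$, where $X$ has law $P$ on an arbitrary space and $A$ is a binary treatment. Let $\mu_a(X)$ and $\sigma_a^2(X)$ be the mean and variance of $Y$ given $X$ and $A=a$. Independently, the OS provides $m$ independent copies of $\widetilde X$, with known design weights $d(\widetilde X)$.

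We write $P\psi=\int\psi\,dP$, $\|\psi\|^2=P\psi^2$ and $Q\psi=E\{d(\widetilde X)\psi(\widetilde X)\}$. The target covariate law is $Q/Q1$. If $\tau$ denotes the CATE, the target average treatment effect is $\tau_0=Q\tau/Q1$. The density $w=dQ/dP$ is proportional to the inverse of the sampling score.

Let $g$ be a vector of $K\le n$ functions in $L_2(P)$ whose span $\mathcal V$ contains the constants. The approximation errors of the two working models are
$$a_\delta=\inf_{\psi\in\mathcal V}\|\log w-\psi\|,\qquad a_\tau=\inf_{\psi\in\mathcal V}\|\tau-\psi\|.$$
Thus $a_\delta=0$ means a loglinear sampling score, and $a_\tau=0$ means a linear CATE. With $^+$ denoting the Moore–Penrose inverse, define the leverage and its tail integral by
$$\ell(x)=g(x)^\top(P[gg^\top])^{+}g(x),\qquad L(T)=P(\ell/T-1)_+ .$$
Because $P\ell\le K$, we always have $L(T)\le K/T$. All distributions and functions may change with $n$, and our statements hold along every such sequence.

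### 2.2 Identification and regularity assumptions

**Assumption 1 (Identification).** Treatment in the RCT is randomized with known probability $\pi_A(X)$, and the target CATE is $\tau=\mu_1-\mu_0$.

**Assumption 2 (Overlap and moments).** For a known constant $M\ge4$, the functions $w$, $d$, $\pi_A$, $1-\pi_A$ and $\sigma_a^2$ take values in $[1/M,M]$. Moreover, $E(Y^4\mid X,A)\le M$ and $m\ge n/M$.

Assumption 1 follows from the identification conditions of Lee et al. (2023). The bounds on $w$ are stronger than their positivity assumption, but they hold under their sieve conditions. In our notation their efficiency bound is
$$V_{\rm eff}=\frac1{(Q1)^2}\left\{\frac1nP\Big[w^2\Big(\frac{\sigma_1^2}{\pi_A}+\frac{\sigma_0^2}{1-\pi_A}\Big)\Big]+\frac1mQ[d(\tau-\tau_0)^2]\right\}.$$

### 2.3 The existing estimator

For a working baseline function $b$ with $|b|\le M$, put
$$Z=\Big(\frac A{\pi_A}-\frac{1-A}{1-\pi_A}\Big)\{Y-b(X)\},\qquad b^*=(1-\pi_A)\mu_1+\pi_A\mu_0 .$$
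Direct calculation gives
$$E(Z\mid X)=\tau,\qquad {\rm var}(Z\mid X)=\frac{\sigma_1^2}{\pi_A}+\frac{\sigma_0^2}{1-\pi_A}+\frac{(b-b^*)^2}{\pi_A(1-\pi_A)}.\tag{1}$$
When its fitted CATE lies in $\mathcal V$, the ACW estimator has the form $\sum_iq_iZ_i$, with entropy weights $q_i$ that reproduce the OS mean of $g$. We keep this form and change the weights.

## 3 Screened Calibration Weighting Estimator

Fix $\epsilon\in(0,1/2)$ and let $J=\lceil12/\epsilon\rceil$. The construction has three parts, none of which uses outcomes. The first two consume $o(n)$ units. If the units run out or a required inverse does not exist, we set the estimator to zero.

### 3.1 Screening units and calibration terms

Deleting units of high leverage once does not suffice, because the deletion raises the leverage of other units. We therefore downweight gradually. Put
$$N=\lfloor n^{1-\epsilon/4}\rfloor,\qquad R=\lceil n^{\epsilon/8}\rceil,\qquad T_k=n^{1-\epsilon}(\log n)^{2k}.$$
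In each step or round below, $\widehat P$ is the empirical law of a new block of $N$ trial units.

*Step A.* Let $\widehat\Sigma=\widehat P[gg^\top]$ and $h=(\widehat\Sigma^+)^{1/2}g$. Set $\mathcal X_0=\{x:g(x)g(x)^\top\preceq N\widehat\Sigma\}$, and start from the weight function $\omega=1_{\mathcal X_0}$.

*Step B.* A *round* with threshold $T$ and ridge $\kappa$ computes
$$\widehat\ell=h^\top(\kappa I+\widehat P[\omega hh^\top])^{-1}h$$
and halves $\omega$ on $\{\widehat\ell>T\}$. Run warm-up rounds with threshold $T_1$ and ridges $2^jn^{-4}$, for $j=\lceil5\log_2n\rceil,\dots,1$. From then on the ridge is $n^{-4}$. For $k=1,\dots,J$, stage $k$ runs $R_k$ rounds with threshold $T_k$, where the $R_k$ are drawn independently and uniformly from $\{0,\dots,R-1\}$. Finally, compute $\widehat\ell$ once more and set
$$\mathcal X_*=\{x\in\mathcal X_0:\widehat\ell(x)\le8T_J\}.$$

*Step C.* Let $\bar h=\widehat P(h\mid\mathcal X_*)$. Let $U$ be spanned by the eigenvectors of $\widehat P[1_{\mathcal X_*}(h-\bar h)(h-\bar h)^\top]$ with eigenvalues above $n^{-2}$. On $\mathcal X_*$, define
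$$\mathcal V_*=\{c+u^\top(h-\bar h):c\in\mathbb R,\ u\in U\}.$$

**Lemma 1 (Screening).** *Suppose that $L=L(n^{1-\epsilon})\to0$, and let $P_*=P(\cdot\mid\mathcal X_*)$.*

*(i) $P(\mathcal X_*^c)=O_p(L+n^{-1})$.*

*(ii) With probability tending to one, $\sup_{\mathcal X_*}\psi^2\le64T_JP_*\psi^2$ for all $\psi\in\mathcal V_*$.*

*(iii) Every nonrandom $\psi\in\mathcal V$ with $\|\psi\|=O(1)$ is within $O_p(n^{-1})$ of $\mathcal V_*$ in $L_2(P_*)$.*

We discard the screening blocks and all RCT and OS units outside $\mathcal X_*$. For the rest of Section 3, $g$ denotes a basis of $\mathcal V_*$, and $u_\lambda=\lambda^\top g$.

### 3.2 Bias-corrected pilot weights

Choose a smooth positive function $\varphi$ that equals $e^u$ for $|u|\le\log(2M)$ and whose derivative has compact support. Let $\rho(u)=1+\int_0^u\varphi$. On that interval $\rho=\varphi=\varphi'=\exp$.

Pilot blocks contain $n_0=\lfloor n/\log n\rfloor$ units from each study. Reserve $J$ *reference* blocks, let $\nu_1,\dots,\nu_J$ be the empirical laws of their trial covariates, and define
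$$G_k(\lambda)=\nu_k[\rho(u_\lambda)g].$$
Evaluating $G_k^{-1}$ is a convex calibration problem. A *copy* of a statistic means the statistic recomputed with the same reference blocks and with all other blocks replaced by new ones.

For vectors $\lambda_1,\dots,\lambda_J$ and nonempty $S\subseteq\{1,\dots,J\}$, write $\lambda_S$ for their average over $S$. The generalized jackknife coefficients are $c_S=(-1)^{J-|S|}|S|^J/J!$. For a vector statistic $y$, define $\mathcal I_k(y)=\lambda^{[J]}$ by
$$\lambda^{[0]}=G_k^{-1}(y),\qquad \lambda^{[l+1]}=G_k^{-1}\Big\{y+\frac1J\sum_jG_k(\lambda_j^{[l]})-\sum_Sc_SG_k(\lambda_S^{[l]})\Big\},\tag{2}$$
where $\lambda_1^{[l]},\dots,\lambda_J^{[l]}$ are copies of $\lambda^{[l]}$. The correction makes $\mathcal I_k(y)$ almost unbiased for $G_k^{-1}(Ey)$.

Start from $\widehat w_0=1$. For $k=1,\dots,J$, let $\widetilde P$ and $\widetilde Q$ be the empirical versions of $P$ and $Q$ in a new block, and set
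$$y_k=\widetilde Qg+(\nu_k-\widetilde P)[\widehat w_{k-1}g],\qquad \widehat\lambda_k=\mathcal I_k(y_k),\qquad \widehat w_k=\sum_Sc_S\,\varphi(u_{\widehat\lambda_{k,S}}).\tag{3}$$
The last expression uses $J$ copies of $\widehat\lambda_k$. The pilot weights are $\widehat w=\widehat w_J$ and $\widetilde w=\varphi(u_{\widetilde\lambda})$, where $\widetilde\lambda$ is one further copy of $\widehat\lambda_J$. The number of blocks used depends only on $J$.

### 3.3 Calibration across two halves

Let $\mathbb Q$ be the empirical version of $Q$ in the remaining OS units. Split the remaining trial units into equal halves, dropping one unit if necessary. Let $\mathbb P_1$ and $\mathbb P_2$ be their empirical laws, and put $\mathbb P=(\mathbb P_1+\mathbb P_2)/2$. Each half repairs the imbalance of the other. Specifically, let
$$\widehat e_l=\mathbb Qg-\mathbb P_l[\widehat wg],\qquad H_l=\mathbb P_l[\widetilde wgg^\top],$$
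and give unit $i$ in half $l$ the weight
$$W_i=\widehat w(X_i)+\widetilde w(X_i)g(X_i)^\top H_l^{-1}\widehat e_{3-l}.$$
Then $\mathbb P[Wg]=\mathbb Qg$ exactly. With $\widehat q_i=W_i/\sum_jW_j$, the screened calibration weighting estimator is
$$\widehat\tau=\sum_i\widehat q_iZ_i .$$
Let $\widehat t=g^\top(\mathbb P[\widetilde wgg^\top])^{-1}\mathbb P[\widetilde wgZ]$ and $d_j=d(\widetilde X_j)$. Summing over the remaining units, we estimate the variance by
$$\widehat V=\sum_i\widehat q_i^{\,2}\{Z_i-\widehat t(X_i)\}^2+\Big(\sum_jd_j\Big)^{-2}\sum_jd_j^2\{\widehat t(\widetilde X_j)-\widehat\tau\}^2 .$$

## 4 Efficient and Minimax Estimation

### 4.1 Double robustness and efficiency

In this section $g$, $\ell$, $a_\delta$ and $a_\tau$ refer to the original calibration functions. All proofs are in the supplementary material.

**Theorem 1 (Double robustness and efficiency for arbitrary calibration functions).** *Suppose that Assumptions 1 and 2 hold and that $L=L(n^{1-\epsilon})\to0$.*

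*(i) The error satisfies*
$$\widehat\tau-\tau_0=O_p\big(n^{-1/2}+a_\delta a_\tau+L\big).$$

*(ii) If $a_\delta a_\tau+L=o(n^{-1/2})$, then $\widehat V=O_p(n^{-1})$ and $(\widehat\tau-\tau_0)/\widehat V^{1/2}\to\mathcal N(0,1)$ in distribution.*

*(iii) If in addition $a_\delta+a_\tau+\|b-b^*\|\to0$, then $\widehat V/V_{\rm eff}\to1$ in probability.*

The product $a_\delta a_\tau$ vanishes when either working model is correct. Part (ii) thus strengthens the consistency in Theorem 3 of Lee et al. (2023) to valid inference, in growing dimension.

The product-rate condition of their Theorem 4 is also covered. Suppose that bounded fits of $\log w$, $\mu_0$ and $\mu_1$ from independent data satisfy it. Take as calibration functions the constant, the fitted $\log w$ and the fitted CATE, and take $b$ to be the fitted $b^*$. Then $L\le3n^{\epsilon-1}$, and all conditions of Theorem 1 hold in probability. In general, however, Theorem 1 puts no condition on a product of estimation errors, and $b$ may converge at any rate.

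### 4.2 The minimax exponent

Fix $\alpha\in(0,1)$ and $\beta\ge1$, and let $K=\lceil n^\alpha\rceil$. Let $\mathcal P_n$ be the class of data laws and known calibration vectors $g$ that satisfy Assumptions 1 and 2, $a_\delta a_\tau=0$, and
$$P\ell^\beta\le(MK)^\beta .\tag{4}$$

**Theorem 2 (Minimax exponent and critical dimension).** *Let $\gamma=\min\{1/2,\ \beta(1-\alpha)\}$ and $\eta>0$.*

*(i) For sufficiently small $\epsilon$,*
$$\sup_{\mathcal P_n}\Pr(|\widehat\tau-\tau_0|>n^{-\gamma+\eta})\to0 .$$
*If $\alpha<1-1/(2\beta)$, the conclusions of Theorem 1(ii) also hold uniformly over $\mathcal P_n$.*

*(ii) Every sequence of estimators $\check\tau$ satisfies*
$$\liminf_n\ \sup_{\mathcal P_n}\Pr(|\check\tau-\tau_0|\ge n^{-\gamma-\eta})\ge1/2 .$$
*This remains true if both working models are correct and $Q$ is known.*

Root-$n$ inference is therefore possible for $\alpha<1-1/(2\beta)$ and impossible for $\alpha>1-1/(2\beta)$. For $\beta=1$, condition (4) always holds, and the critical dimension is $n^{1/2}$. For orthonormal functions with bounded fourth moments, Minkowski's inequality gives (4) with $\beta=2$, which allows any $\alpha<3/4$. The range exceeds $n^{2/3}$ as soon as $\beta>3/2$.

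Part (ii) also shows that double robustness costs nothing in the exponent, and that a larger OS cannot improve it.

### 4.3 Power series sieves

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that $P$ has a density on $[-1,1]^p$ bounded above and away from zero, with $p$ fixed. Let $\mathcal V$ consist of the polynomials up to a given total degree, with $K\asymp n^\alpha$ and $0<\alpha<3/4$. Then $L(n^{1-\epsilon})=o(n^{-1/2})$ for small $\epsilon$.*

*Suppose further that $\|b-b^*\|\to0$, and that $\log w$ and $\tau$ lie in Hölder balls of orders $s_\delta,s_\tau>0$ with $s_\delta+s_\tau>2p/3$. Then $\widehat\tau$ attains the efficiency bound when $\alpha$ is close enough to $3/4$.*

For the same sieve, Lee et al. (2023) take $\alpha<1/4$ and require smoothness above $4p$ of each nuisance function. Here $\sup\ell\asymp K^2$, so an analysis that assumes $\sup\ell=o(n)$ cannot pass $\alpha=1/2$.

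### 4.4 Related works

The closest results for nonlinear weights concern logistic propensity models. With sub-Gaussian covariates, Su et al. (2023) showed that inverse probability weighting can fail beyond dimension $n^{1/2}$, and they corrected it up to about $n^{2/3}$. Lin et al. (2024) reached the same range with the jackknife.

Corrections of arbitrary order were developed by Koltchinskii (2022), Chang and Kuchibhotla (2026) and Bonhomme et al. (2026). Their remainders are controlled through higher derivatives. In our problem those derivatives can grow with the leverage, even after screening. Recursion (2) avoids differentiating $G_k^{-1}$ to high order.

When the weight itself, rather than its logarithm, is approximated in a linear space, the product of approximation errors is a familiar bias bound. Han and Ding (2026) obtained efficiency from it under $K\sup\ell\,\log K=o(n)$. Liu et al. (2017) allow nearly $n$ terms for regular bases, and so reach the Hölder threshold $p/2$ for the sum of the smoothness orders. Corollary 1 improves the theory for power series, not that threshold. Zeng et al. (2023) studied generalization over Hölder classes.

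Our construction draws on several earlier ideas.

- The volume potential behind Lemma 1 comes from the outlier removal of Dunagan and Vempala (2004). Here the removed mass is charged to the leverage tail instead of to $K$, and the guarantee holds for the population from $o(n)$ observations.
- The coefficients $c_S$ are those of the generalized jackknife (Schucany et al., 1971), and (2) resembles bootstrap iteration (Hall and Martin, 1988).
- Recursion (3) adapts the surrogate equations of Shamir et al. (2014) and Jordan et al. (2019).
- Section 3.3 combines linear calibration (Deville and Särndal, 1992), double cross-fitting (Newey and Robins, 2018) and the weighted regression of Tan (2020).
- The lower bound uses moment matching as in Wu and Yang (2016), which Zeng et al. (2024) applied to treatment effects with discrete covariates.

## 5 Discussion

The number of functions that can be calibrated is governed by the upper tail of their leverage. Under a moment condition on that tail, one correct working model yields the same minimax exponent as two.

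Several limits remain. The bounds match only up to $n^{o(1)}$, so we do not settle root-$n$ estimability at $\alpha=1-1/(2\beta)$. We assume strict overlap. The final weights can be negative, and they balance the screened functions on the screened sample. Lastly, the number of pilot blocks grows rapidly as $\epsilon$ decreases. The estimator shows what is attainable asymptotically, but a small trial would need a version that reuses data.

## References

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Cole, S. R. and Stuart, E. A. (2010). Generalizing evidence from randomized clinical trials to target populations. *Am. J. Epidemiol.* 172.

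Dahabreh, I. J., Robertson, S. E., Tchetgen, E. J., Stuart, E. A. and Hernán, M. A. (2019). Generalizing causal inferences from individuals in randomized trials to all trial-eligible individuals. *Biometrics* 75.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *JASA* 87.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75.

Han, F. and Ding, P. (2026). Imputation is all you need. arXiv:2609.38692.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA* 114.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* 50.

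Lee, D., Yang, S., Dong, L., Wang, X., Zeng, D. and Cai, J. (2023). Improving trial generalizability using observational studies. *Biometrics* 79. arXiv:2003.01242.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? arXiv:2411.02909.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *JASA* 66.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? arXiv:2303.17102.

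Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.* 48.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zeng, Z., Kennedy, E. H., Bodnar, L. M. and Naimi, A. I. (2023). Efficient generalization and transportation. arXiv:2302.00092.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *J. Causal Inference* 5.

# Supplementary Material

Section S1 collects standard inequalities. Section S2 proves Lemma 1, Section S3 analyzes the pilot weights, and Section S4 proves Theorem 1. Section S5 proves Theorem 2 and Corollary 1.

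## S1 Preliminaries

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. We write $|\cdot|$ for the Euclidean or operator norm. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$.

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $D_1,\dots,D_k$ be i.i.d. positive semidefinite matrices of order at most $n$, with $|D_i|\le T$ and $ED_i\preceq I$. Then, for $0<s\le1$,
$$\Pr\Big(\Big|k^{-1}\sum_iD_i-ED_1\Big|>s\Big)\le2n\exp\{-ks^2/(3T)\}.\tag{S1}$$

Let $F$ be a function of independent variables, and let $\Delta_iF$ be $F$ minus its value when variable $i$ is replaced by an independent replicate. By Boucheron et al. (2005, Theorem 2), for $k\ge2$,
$$E|F-EF|^k\le C_kE\Big\{\sum_i(\Delta_iF)^2\Big\}^{k/2}.\tag{S2}$$

Finally, for a measure $\mu$ with $\mu[gg^\top]\preceq CI$, the Cauchy–Schwarz inequality gives
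$$|\mu[\psi g]|^2\le C\mu[\psi^2].\tag{S3}$$

## S2 Proof of Lemma 1

Put $\chi=T_0L=P(\ell-T_0)_+$. For a function $\omega$ with $0\le\omega\le1_{\mathcal X_0}$, define
$$B_\omega=n^{-4}I+P[\omega hh^\top],\qquad \ell_\omega=h^\top B_\omega^{-1}h .$$
Let $\omega_0=1_{\mathcal X_0}$, let $\omega_k$ be the weight function after stage $k$, and set
$$\chi_k=P[\omega_k(\ell_{\omega_k}-2T_k)_+].$$
On $\mathcal X_0$ we have $|h|^2\le N$ and $\lambda^\top g=(\widehat\Sigma^{1/2}\lambda)^\top h$ for all $\lambda$.

### S2.1 Step A

The set $\mathcal X_0$ and the leverages do not depend on the choice of spanning functions. In this subsection we may therefore take $P[gg^\top]=I$, so that $\ell=|g|^2$.

If $\Gamma=\mu[gg^\top]$ has at most $k$ eigenvalues below $s$, splitting its spectrum at $s$ gives
$$g^\top\Gamma^+g\le\ell/s+\ell',\qquad\text{where }\ell'\ge0\text{ and }\mu\ell'\le k.\tag{S4}$$

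Add an independent point to the block, and let $\Gamma=\sum_{i\le N+1}g_ig_i^\top$ with $g_i=g(X_i)$. The added point is outside $\mathcal X_0$ exactly when $g_{N+1}^\top\Gamma^+g_{N+1}>1/2$.

The matrix $\Sigma'=P[gg^\top1(\ell\le2T_0)]$ has ${\rm tr}(I-\Sigma')\le2\chi$, so at most $4\chi$ of its eigenvalues are below $1/2$. By (S1), the event $\Gamma/(N+1)\succeq\Sigma'-I/4$ is overwhelming. On it, at most $4\chi$ eigenvalues of $\Gamma$ are below $N/4$, and (S4) gives
$$\#\{i:g_i^\top\Gamma^+g_i>1/2\}\le\#\{i:\ell(X_i)>N/16\}+16\chi .$$
Exchangeability now yields $EP(\mathcal X_0^c)\le C\chi/N+n^{-1}\le CL+n^{-1}$.

Next let $\Sigma_0=P[1_{\mathcal X_0}gg^\top]$. Then $\ell_{\omega_0}\le g^\top\Sigma_0^+g$ almost everywhere on $\mathcal X_0$, and ${\rm tr}(I-\Sigma_0)\le\chi+T_0P(\mathcal X_0^c)$. Applying (S4) with $s=1/2$ gives $\chi_0\le4\chi+2T_0P(\mathcal X_0^c)$. Hence
$$P(\mathcal X_0^c)+\chi_0/T_0=O_p(L+n^{-1}).\tag{S5}$$

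### S2.2 Step B

*Accuracy of the rounds.* In a round with ridge $\kappa$ and threshold $T$, let $\ell^\circ=h^\top(\kappa I+P[\omega hh^\top])^{-1}h$. We claim that, on an overwhelming event, every round satisfies
$$\omega\ell^\circ\le4T,\qquad \ell^\circ/2\le\widehat\ell\le2\ell^\circ .$$
The first bound implies the second by (S1), since the block is new and $N/T\ge n^{\epsilon/2}$.

The first bound holds initially, because the first ridge is at least $n$. Between rounds the population matrix shrinks by at most a factor of two, so $\ell^\circ$ at most doubles. Where $\omega$ is halved, $\omega\ell^\circ$ therefore does not increase. Elsewhere $\ell^\circ\le2T$ before the round, and so $\ell^\circ\le4T$ after it. Thresholds never decrease, so induction and a union bound prove the claim. The claim also covers the final computation of $\widehat\ell$.

*Progress within a stage.* Fix stage $k$, counting the warm-up as part of stage 1, and imagine that all $R$ of its rounds are run. Every halved point has $\ell_\omega\ge\ell^\circ>T_k/2$. By concavity of $\log\det$, a round taking $\omega$ to $\omega'$ satisfies
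$$\log\det B_\omega-\log\det B_{\omega'}\ge P[(\omega-\omega')\ell_\omega]\ge\tfrac12T_kP(\omega-\omega').\tag{S6}$$
After the warm-up, every point with $\ell_\omega>2T_k$ is halved. The middle term of (S6) is then also at least $\frac12P[\omega(\ell_\omega-2T_k)_+]$.

Let $\omega''$ be the weight function after all $R$ rounds, and let $D$ be the total decrease of $\log\det B_\omega$ during the stage. Summing (S6) gives $P(\omega_{k-1}-\omega'')\le2D/T_k$.

The eigenvalues of $B_{\omega_{k-1}}^{-1}B_{\omega''}$ lie in $[n^{-5},1]$, where $-\log s\le C(1-s)\log n$. Thus
$$D\le C\log n\;P[(\omega_{k-1}-\omega'')\ell_{\omega_{k-1}}]\le C\log n\,\{\chi_{k-1}+4DT_{k-1}/T_k\}.$$
Since $T_k/T_{k-1}=(\log n)^2$, we conclude that $D\le C\chi_{k-1}\log n$. In particular,
$$P(\omega_{k-1}-\omega_k)\le C\chi_{k-1}/T_0.\tag{S7}$$

The stage actually stops at the start of a uniformly chosen round. The average of $\chi_k$ over that choice is at most $2D/R$. By Markov's inequality, with probability tending to one, $\chi_k\le n^{-\epsilon/10}\chi_{k-1}$ for all $k\le J$. As $\chi_0\le K\le n$, this gives $\chi_J\le1/4$.

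*The final set.* Write $\omega=\omega_J$ and $B_*=B_{1_{\mathcal X_*}}$. We have
$$\mathcal X_0\cap\{\ell_\omega\le4T_J\}\subseteq\mathcal X_*\subseteq\{\ell_\omega\le16T_J\}.$$
Also $P[\omega\ell_\omega1(\ell_\omega>4T_J)]\le2\chi_J\le1/2$. Bounding an operator norm by a trace, we get $B_*\succeq B_\omega/2$. Therefore
$$h^\top B_*^{-1}h\le32T_J\quad\text{on }\mathcal X_*.\tag{S8}$$
Moreover, (S7) gives
$$P(\mathcal X_0\setminus\mathcal X_*)\le P(\omega_0-\omega)+P[\omega1(\ell_\omega>4T_J)]\le C\chi_0/T_0 .$$
Together with (S5), this proves (i).

### S2.3 Step C

By (S8), (S1) and (i), with probability tending to one, $\widehat P(\mathcal X_*)\ge1/2$ and
$$B_*/2\preceq n^{-4}I+\widehat P[1_{\mathcal X_*}hh^\top]\preceq2B_*.\tag{S9}$$
On $\mathcal X_0$ the constant function is $v_0^\top h$ for a unit vector $v_0$. Hence any $\psi=c+u^\top(h-\bar h)$ equals $v^\top h$ there, with $|v|^2\le3n(c^2+|u|^2)$.

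If $u\in U$, then $\widehat P[1_{\mathcal X_*}\psi^2]\ge n^{-2}(c^2+|u|^2)\ge n^{-3}|v|^2/3$. By (S9), $v^\top B_*v\ge2n^{-4}|v|^2$, and so $v^\top B_*v\le2P[1_{\mathcal X_*}\psi^2]$. With (S8), this proves (ii).

If $c=0$ and $u\perp U$, then (S9) gives $P[1_{\mathcal X_*}\psi^2]\le8n^{-2}|u|^2$. A nonrandom function $\lambda^\top g$ has coefficient vector $\widehat\Sigma^{1/2}\lambda$ with respect to $h$, and $E|\widehat\Sigma^{1/2}\lambda|^2=\|\lambda^\top g\|^2$. Splitting that vector into its components in $U$ and $U^\perp$ proves (iii). ∎

## S3 Properties of the Pilot Weights

Put $\theta=n^{-\epsilon/3}$ and $\zeta=\theta\sqrt{n_0}$. In this section and in Sections S4.1 and S4.2, all symbols refer to the screened problem, and we work under the following condition. Section S4.3 verifies it.

**Condition S1.** Assumption 2 holds with $2M$ in place of $M$, and the sample sizes are $\{1+o(1)\}n$ and $\{1+o(1)\}m$. Moreover, $P[gg^\top]=I$ and $\sup|g|\le\zeta$.

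The normalization of $g$ is harmless, because Sections 3.2 and 3.3 are invariant under a change of basis.

By (S1), the event that $I/2\preceq\nu_k[gg^\top]\preceq2I$ for all $k$ is overwhelming. We condition on reference blocks in this event, and $E$ denotes the conditional expectation. The Jacobian of $G_k$ is symmetric and lies between $cI$ and $CI$. Thus $G_k$ is a bijection, and both $G_k$ and $G_k^{-1}$ are $C$-Lipschitz.

**Lemma S1.** *Let $U_1,\dots,U_J$ be i.i.d. real variables with mean $\bar u$, and let $U_S$ be their average over $S$. For $\psi\in\{\varphi,\rho\}$,*
$$\Big|E\sum_Sc_S\psi(U_S)-\psi(\bar u)\Big|\le CE|U_1-\bar u|^{J+1}.$$

*Proof.* The formula for $J$th finite differences shows that $\sum_Sc_S|S|^{-j}$ equals 1 for $j=0$ and 0 for $1\le j<J$. For $1\le k\le J$, the moment–cumulant formula writes $E(U_S-\bar u)^k$ as a combination of $|S|^{-1},\dots,|S|^{-(k-1)}$, with coefficients free of $S$. Expand $\psi$ to order $J$ about $\bar u$, and use that $\psi^{(J+1)}$ is bounded. ∎

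Let $\Delta_i$ range over the units of the non-reference pilot blocks. Let $\mathcal E$ be the event that $\sum_ig_ig_i^\top\preceq Cn_0I$ in each such block and in its replicate. This event is overwhelming by (S1).

Call a vector statistic $y$ *stable* if $|y|\le n^C$ always and if, on $\mathcal E$,
$$\max_i|\Delta_iy|\le C\zeta/n_0,\qquad \sum_i(\Delta_iy)(\Delta_iy)^\top\preceq CI/n_0 .$$
By (S2), a stable $y$ satisfies, for fixed $v$ and $k\ge2$,
$$\{E|v^\top(y-Ey)|^k\}^{1/k}\le C_k|v|/\sqrt{n_0}.\tag{S10}$$
Taking $v=g(x)$ shows that $u_y(x)$ fluctuates by $O(\theta)$ in every moment, uniformly in $x$.

**Lemma S2.** *All vector statistics in (2) and (3) are stable, and so is $P[\widehat wg]$.*

*Proof.* Work on $\mathcal E$. Let $\lambda$ be a statistic whose differences $\delta_i=\Delta_i\lambda$ satisfy $|\delta_i|\le C\zeta/n_0$, and put $B=|\sum_i\delta_i\delta_i^\top|$. Hold fixed a function $r$ and a measure $\mu$ with $\mu[gg^\top]\preceq CI$. For $\psi\in\{\varphi,\rho\}$, we claim that
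$$\Delta_i\mu[\psi(u_\lambda)r]=\mu[\psi'(u_\lambda)rg]^\top\delta_i+e_i,\qquad \sum_ie_i^2\le C\theta^4B\,\mu[r^2].\tag{S11}$$
Indeed, Taylor's theorem gives $|e_i|\le C\mu[|r|u_{\delta_i}^2]$. By Cauchy–Schwarz,
$$\sum_ie_i^2\le C\max_i\mu[u_{\delta_i}^2]\ \mu\Big[r^2\sum_iu_{\delta_i}^2\Big]\le C\frac{\zeta^2}{n_0^2}\,\zeta^2B\,\mu[r^2].$$

Take $r=v^\top g$ in (S11). It follows that $\mu[\psi(u_\lambda)g]$ is stable whenever $\lambda$ is, for $\mu=\nu_k$ or $P$.

The same holds for $\widetilde P[\varphi(u_\lambda)g]$ when $\lambda$ does not use the block defining $\widetilde P$. For units outside that block, use (S11). For units inside it, the difference is $n_0^{-1}$ times a bounded combination of $g_i$ and its replicate, which $\mathcal E$ controls. The latter argument also shows that $\widetilde Qg$ is stable.

Now let $\lambda=G_k^{-1}(y)$ with $y$ stable. The Lipschitz property gives $|\delta_i|\le C\zeta/n_0$. Apply (S11) with $\mu=\nu_k$, $\psi=\rho$ and $r=v^\top g$. The Jacobian $\nu_k[\varphi(u_\lambda)gg^\top]\succeq cI$ is the same for every $i$, so
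$$B\le C/n_0+C\theta^4B .$$
Since $\theta\to0$, we get $B\le C/n_0$.

These operations preserve polynomial bounds, and fixed linear combinations preserve stability. The statistics in the lemma arise from a bounded number of such operations. ∎

**Lemma S3.** *If $y$ is stable, then $|G_k\{E\mathcal I_k(y)\}-Ey|\le C/n$.*

*Proof.* Drop the index $k$. For $u\in\mathbb R^J$ put
$$F(u)=J^{-1}\sum_j\rho(u_j)-\sum_Sc_S\rho(u_S).$$
The correction in (2) is $\nu[F(u_{\lambda_1^{[l]}},\dots,u_{\lambda_J^{[l]}})g]$. By symmetry, $\sum_{S\ni j}c_S/|S|=1/J$, so $F$ and its gradient vanish when all $u_j$ are equal. Its Hessian is bounded. Hence $|F|+|\nabla F|\le C\theta^{1/2}$ on the convex set
$$\mathcal C=\{u:\max_ju_j-\min_ju_j\le2\theta^{1/2}\}.$$

Attach independent copies $y_o$ of $y$ to the nodes $o$ of a $J$-ary tree of depth $J$. At each node of depth at most $J-l$, define $\lambda_o^{[l]}$ by (2), using $y_o$ and the level $l-1$ statistics of its children. This couples successive levels without changing their laws.

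All these statistics are stable. By (S10) and a union bound, on an overwhelming event every $u_{\lambda_o^{[l]}}(x)$ is within $\theta^{1/2}$ of its mean at every atom $x$ of $\nu$. These means do not depend on $o$, so all arguments of $F$ lie in $\mathcal C$.

On this event let $d_l=\max_o|\lambda_o^{[l]}-\lambda_o^{[l-1]}|$. The Lipschitz property of $G^{-1}$ and (S3) give
$$d_1\le C\theta^{1/2},\qquad d_{l+1}\le C\theta^{1/2}d_l .$$
Using the polynomial bounds off the event, we obtain at the root
$$E|\lambda^{[J]}-\lambda^{[J-1]}|\le C\theta^{J/2}\le C/n.\tag{S12}$$

Apply $G$ to (2) and take expectations. By Lemma S1 at each atom, together with (S10) and (S3),
$$EG(\lambda^{[J]})=Ey+EG(\lambda^{[J-1]})-G(E\lambda^{[J-1]})+O(\theta^{J+1}).$$
Since $G$ is Lipschitz, (S12) completes the proof. ∎

**Lemma S4.** *Let $\bar u=(E\widehat\lambda_J)^\top g$ and $\bar w=\varphi(\bar u)$. Uniformly in $x$, for each $k\ge2$,*
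$$|E\widehat w(x)-\bar w(x)|\le C/n,\qquad E|\widehat w(x)-\bar w(x)|^k+E|\widetilde w(x)-\bar w(x)|^k\le C_k\theta^k .$$
*Over the randomness of the reference blocks, $\|\bar u-\log w\|=O_p(a_\delta+n^{-1})$.*

*Proof.* The displayed bounds follow from Lemma S1 and (S10). The first also holds at every step of (3), with $\bar u_k=(E\widehat\lambda_k)^\top g$ and $\bar u_0=0$.

Let $u^\circ=u_{\lambda^\circ}$ be the $L_2(P)$ projection of $\log w$ on the span of $g$. Since $Qg=P[wg]$, Lemma S3 gives
$$G_k(E\widehat\lambda_k)-G_k(\lambda^\circ)=\nu_k[\{w-\rho(u^\circ)\}g]+(\nu_k-P)[\{\varphi(\bar u_{k-1})-w\}g]+O(n^{-1}).$$
Recall that $w=\rho(\log w)=\varphi(\log w)$. The first term is $O_p(a_\delta)$ by (S3).

The function $\bar u_{k-1}$ depends only on $\nu_1,\dots,\nu_{k-1}$. Averaging over $\nu_k$, the second term therefore has mean square at most $C\theta^2\|\bar u_{k-1}-\log w\|^2$. Consequently,
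$$\|\bar u_k-\log w\|=O_p\big(a_\delta+\theta\|\bar u_{k-1}-\log w\|+n^{-1}\big).$$
Iterate $J$ times and use $\theta^J\le n^{-1}$. ∎

## S4 Proof of Theorem 1

### S4.1 Expansion and asymptotic normality

Put $a=\|\bar u-\log w\|+n^{-1}$. By Lemma S4, it suffices to treat sequences of reference blocks along which $a=O(a_\delta+n^{-1})$. Then $a$ is bounded, and
$$\|\bar w-w\|+\|\varphi'(\bar u)-w\|\le Ca .$$

Let $t$ be the $L_2(Q)$ projection of $\tau$ on the span of $g$. Put $r=\tau-t$ and $\xi=Z-\tau(X)$. Then
$$P[wrg]=0,\qquad\|r\|\le Ca_\tau,\qquad\sup(|t|+|r|)\le C\zeta .$$
Exact balance gives
$$(\mathbb Q1)(\widehat\tau-\tau_0)=\mathbb P[W\xi+wr]+\mathbb Q[t-\tau_0]+\mathbb P[(W-w)r].\tag{S13}$$
The last term equals
$$\mathbb P[(\widehat w-w)r]+\tfrac12\sum_l\widehat e_{3-l}^{\,\top}v_l,\qquad v_l=H_l^{-1}\mathbb P_l[\widetilde wrg].$$
We bound its two parts in turn.

*The pilot part.* We have $E|\mathbb P[(\bar w-w)r]|\le Ca\|r\|$. By Lemma S4, $(\mathbb P-P)[(\widehat w-\bar w)r]$ has mean square at most $C\theta^2/n$, and $P[(\widehat w-\bar w)r]$ has mean $O(n^{-1})$.

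It remains to bound the variance of $P[\widehat wr]$. Let $\lambda$ be any of the averages $\widehat\lambda_{J,S}$. Since $P[wrg]=0$, inequality (S3) gives
$$|P[\varphi'(u_\lambda)rg]|\le C\|(u_\lambda-\bar u)r\|+\zeta\|\varphi'(\bar u)-w\|\,\|r\| .$$
By (S10), the right side has mean square at most $C(\theta+\zeta a)^2\|r\|^2$. Thus (S11) and (S2) bound the standard deviation of $P[\widehat wr]$ by
$$C(\theta+\zeta a)\|r\|/\sqrt{n_0}=C(\theta n_0^{-1/2}+\theta a)\|r\| .$$

*The calibration part.* By (S1), the event that $I/2\preceq\mathbb P_l[gg^\top]\preceq2I$ for $l=1,2$ is overwhelming. On it, $|H_l^{-1}|\le C$, and (S3) gives $|v_l|=O_p(\|r\|)$. We can also write
$$\mathbb P_l[\widetilde wrg]=(\mathbb P_l-P)[\widetilde wrg]+P[(\widetilde w-\bar w)rg]+P[(\bar w-w)rg].$$
The first two terms are $O_p(\theta\|r\|)$, and the third is at most $C\zeta a\|r\|$. Hence
$$|v_l|+|\mathbb P_l[\widetilde wrg]|=O_p\big(\|r\|\min\{1,\theta+\zeta a\}\big).\tag{S14}$$

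Let $\bar e=P[(w-\bar w)g]$, so that $|\bar e|\le Ca$. Then
$$\widehat e_l-\bar e=(\mathbb Q-Q)g-(\mathbb P_l-P)[\widehat wg]-P[(\widehat w-\bar w)g].$$
Apply the scalar Bernstein inequality to the first two terms, noting that $\widehat w$ is bounded. Apply Lemmas S2 and S4 to the third. For fixed $v$ and $k\ge2$, this gives
$$\{E|v^\top(\widehat e_l-\bar e)|^k\}^{1/k}\le C_k|v|/\sqrt{n_0}.\tag{S15}$$
The vector $\widehat e_{3-l}$ is independent of $(\mathbb P_l,\widetilde w)$, and hence of $v_l$. By (S14) and (S15),
$$\widehat e_{3-l}^{\,\top}v_l=O_p\{a\|r\|+(\theta+\zeta a)\|r\|/\sqrt{n_0}\}.$$
Since $\theta n_0^{-1/2}=o(n^{-1/2})$, the two parts together yield
$$\mathbb P[(W-w)r]=O_p(a_\delta a_\tau)+o_p(n^{-1/2}).\tag{S16}$$

*The leading term.* Define $\bar H=P[\bar wgg^\top]$ and $w^\dagger=\bar w(1+g^\top\bar H^{-1}\bar e)$. Then $Pw^\dagger=Q1$, $\|w^\dagger-w\|\le Ca$ and $\sup|w^\dagger|\le C\zeta$.

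By Lemma S4 and a union bound, $\widehat w-\bar w$ and $\widetilde w-\bar w$ are $o_p(1)$ uniformly over the sample points. With (S1), this gives $|H_l-\bar H|=o_p(1)$. The dimension of $g$ is at most $\zeta^2$, so (S15) gives $|\widehat e_l-\bar e|=O_p(\theta)$. Therefore
$$\mathbb P(W-w^\dagger)^2=o_p(1),\qquad \max_i|W_i-\bar w(X_i)|=O_p(\zeta a)+o_p(1).\tag{S17}$$
For the second statement we applied (S15) conditionally, with $v=H_l^{-1}g(X_i)$, and took a union bound.

The weights depend only on covariates, and $E(\xi\mid X)=0$. Thus $\mathbb P[(W-w^\dagger)\xi]=o_p(n^{-1/2})$. Combining this with (S13) and (S16),
$$(\mathbb Q1)(\widehat\tau-\tau_0)=\mathbb P[w^\dagger\xi+wr]+\mathbb Q[t-\tau_0]+O_p(a_\delta a_\tau)+o_p(n^{-1/2}).\tag{S18}$$

The summands in the two leading averages are independent and centered. They have bounded second moments, and fourth moments at most $C\zeta^2=o(n)$. Define
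$$V^\dagger=\frac1{(Q1)^2}\Big\{\frac1nP[(w^\dagger)^2{\rm var}(Z\mid X)+w^2r^2]+\frac1mQ[d(t-\tau_0)^2]\Big\}.$$
Since $\|w^\dagger\|\ge Q1\ge c$, we have $V^\dagger\asymp n^{-1}$. Hence (S18) gives
$$\widehat\tau-\tau_0=O_p(n^{-1/2}+a_\delta a_\tau).$$
If $a_\delta a_\tau=o(n^{-1/2})$, Lyapunov's theorem gives $(\widehat\tau-\tau_0)/(V^\dagger)^{1/2}\to\mathcal N(0,1)$. Under the conditions of (iii), $\|w^\dagger-w\|+\|r\|\to0$, so (1) yields $V^\dagger/V_{\rm eff}\to1$.

### S4.2 Consistency of the variance estimator

Assume $a_\delta a_\tau=o(n^{-1/2})$, so that $\zeta a\|r\|\to0$. Write $\widehat t-t=D_\xi+D_r$, where $D_\xi$ and $D_r$ are the weighted least squares fits of $\xi$ and $r$. Then
$$W(Z-\widehat t)-(w^\dagger\xi+wr)=(W-w^\dagger)\xi+(W-w)r-WD_\xi-WD_r .$$
Each term on the right is $o_p(1)$ in $L_2(\mathbb P)$:

1. For the first term, use (S17) and the bounded conditional variance of $\xi$.
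2. For the second, (S17) handles $(W-\bar w)r$. The rest satisfies $P[(\bar w-w)^2r^2]\le C\zeta P|(\bar w-w)r|\le C\zeta a\|r\|$.
3. Given the covariates, $D_\xi(x)$ has mean square at most $C\theta^2$ for every $x$, and $\mathbb PW^2=O_p(1)$.
4. By (S14) and (S17), the last term has norm of order $(1+\zeta a)\|r\|\min\{1,\theta+\zeta a\}$, which is at most $(\theta+2\zeta a)\|r\|$.

These bounds also give $\|\widehat t-t\|=o_p(1)$. The fit $\widehat t$ is independent of $\mathbb Q$, so $\mathbb Q[d(\widehat t-t)^2]=o_p(1)$. Finally, the fourth-moment bounds show that the empirical second moments of the summands in (S18) are consistent. Hence $\widehat V/V^\dagger\to1$ in probability.

### S4.3 Return to the original population

Condition on the screening and on which of the other units fall in $\mathcal X_*$. The retained units are then independent samples from the two laws conditioned on $\mathcal X_*$.

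The OS probability of $\mathcal X_*^c$ is at most $M^2P(\mathcal X_*^c)$. By Lemma 1(i), both sample sizes therefore change by factors $1+o_p(1)$, and $w$ is multiplied by a constant $1+o_p(1)$. Since $64T_J\le\zeta^2$, Lemma 1(ii) supplies the rest of Condition S1.

Apply Lemma 1(iii) to the projections of $\log w$ and $\tau$ on $\mathcal V$. The new approximation errors are then $O_p(a_\delta+n^{-1})$ and $O_p(a_\tau+n^{-1})$. Because $\tau$ is bounded, the new estimand differs from $\tau_0$ by $O_p(L+n^{-1})$. The integrands in $V_{\rm eff}$ are bounded, so that quantity changes by a factor $1+o_p(1)$.

Sections S4.1 and S4.2 hold along every sequence satisfying Condition S1. By the usual subsequence argument they apply to these conditional laws, which proves (i)–(iii). ∎

## S5 Proofs of Theorem 2 and Corollary 1

### S5.1 Proof of Theorem 2

*Upper bound.* Since $(s-1)_+\le s^\beta$, condition (4) gives
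$$L(n^{1-\epsilon})\le Cn^{-\beta(1-\alpha-\epsilon)}.$$
For small $\epsilon$, part (i) follows by applying Theorem 1 along an arbitrary sequence in $\mathcal P_n$.

*Lower bound.* Let $X\in\{1,\dots,K\}$, and let $g$ be the vector of stratum indicators. Both working models then hold, and $\ell(j)=1/P(j)$. Take $d=1$, $\pi_A=1/2$, $Y\in\{-1,1\}$, $\mu_0=0$ and $\mu_1(j)=\tau_j\in[-1/2,1/2]$. Within each construction below $Q$ is fixed, so the OS carries no information.

Suppose first that $\gamma=1/2$. Take $P=Q$ uniform, and let all $\tau_j$ equal $n^{-1/2-\eta}$ or all equal $-n^{-1/2-\eta}$. The Kullback–Leibler divergence between the two trial laws is $O(n^{-2\eta})$, and (ii) follows.

Now suppose that $\gamma<1/2$. Let $k=\lfloor n(K/n)^\beta/2\rfloor$, so that $\sqrt n\le k\le K/2$. Give each of the first $k$ strata $Q$-mass $1/n$, and share the remaining mass equally among the others.

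Let $P(j)$ be proportional to $z_jQ(j)$, where $z_j\in[1,2]$. For $j>k$, set $z_j=1$ and $\tau_j=0$. Then $w\in[1/2,2]$ and
$$P\ell^\beta=\sum_jP(j)^{1-\beta}\le k(2n)^{\beta-1}+K(4K)^{\beta-1}\le(4K)^\beta .$$
All such laws therefore belong to $\mathcal P_n$.

Let $D=\lceil2\log n/\log\log n\rceil$. Draw $l\in\{0,\dots,D\}$ with probability proportional to $\binom Dl/z$, where $z=1+l/D$. The $D$th difference annihilates polynomials of degree below $D$, so
$$E\{(-1)^lz^s\}=0\qquad(1\le s\le D).\tag{S19}$$
The partial fraction identity $\sum_l(-1)^l\binom Dl(1+l/D)^{-1}=\binom{2D}D^{-1}$ gives
$$\Delta:=E(-1)^l\ge8^{-D}=n^{-o(1)}.$$

Define two priors, indexed by a sign. Under each, the pairs $(z_j,\tau_j)$, $j\le k$, are independent copies of $(z,\pm(-1)^l/2)$. The estimand $\tau_0=n^{-1}\sum_{j\le k}\tau_j$ has prior mean $\pm k\Delta/(2n)$ and standard deviation at most $\sqrt k/(2n)$. Since $\sqrt k\Delta\to\infty$, with probability tending to one,
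$$\pm\tau_0\ge k\Delta/(4n)=n^{-\gamma-o(1)}.\tag{S20}$$

Consider the experiment in which the strata contain independent Poisson numbers of trial units, with means $2nz_jQ(j)$. The total is at least $n$ with probability tending to one. In that event, $n$ units chosen in random order have the law of the original trial. It therefore suffices to prove the bound in this experiment.

Under each prior the strata are independent. Fix $j\le k$. For a count $i$, let $p_\pm$ be the law of the $i$ pairs $(A,Y)$ when $\tau_j=\pm1/2$. At that count, the two mixture laws of the stratum differ by
$$E\{(-1)^le^{-2z}(2z)^i/i!\}\,(p_+-p_-).$$
This difference is zero for $i=0$. For $i\ge1$, expand $e^{-2z}$ and use (S19) and $z\le2$. The total variation distance for the stratum is then at most
$$\sum_{s>D}\frac{8^s}{s!}\le n^{-2+o(1)}.$$

Summing over the $k\le n$ strata, the distance between the two mixtures tends to zero. The sign of any estimator therefore misidentifies the prior with average probability at least $1/2-o(1)$. With (S20), this proves (ii). ∎

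### S5.2 Proof of Corollary 1

Let $D$ be the total degree, so that $K\asymp D^p$. Bernstein's inequality for the Legendre polynomials $\mathsf P_k$ gives $(2k+1)\mathsf P_k(s)^2\le C(1-s^2)^{-1/2}$ (Szegő, 1975, Theorem 7.3.3).

The leverage is $\ell(x)=\sup_{\psi\in\mathcal V}\psi(x)^2/P\psi^2$. Enlarge $\mathcal V$ to the tensor product space and use the lower bound on the density. This gives
$$\ell(x)\le C\prod_{j=1}^p\sum_{k\le D}(2k+1)\mathsf P_k(x_j)^2\le CK\prod_{j=1}^p(1-x_j^2)^{-1/2}.$$
Thus $P\ell^\beta\le C_\beta K^\beta$ for every $\beta<2$. Since $\alpha<3/4$, we can choose $\beta<2$ and $\epsilon$ with $\beta(1-\alpha-\epsilon)>1/2$. Then $L(n^{1-\epsilon})=o(n^{-1/2})$.

Jackson's approximation theorem gives $a_\delta=O(K^{-s_\delta/p})$ and $a_\tau=O(K^{-s_\tau/p})$. Both tend to zero. Their product is $o(n^{-1/2})$ once $\alpha(s_\delta+s_\tau)>p/2$, which holds for $\alpha$ close to $3/4$. Theorem 1(iii) completes the proof. ∎
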